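# An Adaptive Method for Exact Community Recovery under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the current communities of a dynamic stochastic block model can be recovered when both the memberships and the connectivity drift in an unknown way. Earlier guarantees assume a steady switching rate, are polynomial in that rate, and do not locate the threshold for exact recovery. We associate an explicit exponent $\mathcal E$ with every drift pattern. A single polynomial-time algorithm, given no information about the drift, misclassifies at most a fraction $e^{-(1-o(1))\mathcal E}$ of the $n$ nodes. No estimator achieves a better exponent, even if it is told the drift profile and the connectivity. In particular, exact recovery has a sharp threshold at $\mathcal E=\ln n$. The results cover snapshots of bounded degree and require no continuity of the connectivity over time. The algorithm gives each node its own window, and it enlarges the windows for as long as consecutive labelings agree.

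## 1 Introduction

Community detection infers the latent group of each node of a network from the edges alone. For a single stochastic block model, the optimal error and the threshold for exact recovery are known (Abbe et al., 2016; Mossel et al., 2015; Abbe and Sandon, 2015; Zhang and Zhou, 2016; Yun and Proutiere, 2016). This paper concerns networks that are observed repeatedly while they change. In a company's message network, for instance, a few employees change teams every week, and occasionally a reorganization moves many at once. A team may write mostly to itself in one week and mostly to other teams in the next. Our question is, "When can the current community of every node be recovered, and does recovering it require knowing how the network drifts?"

Past snapshots are informative about a node that stayed in place and misleading about one that moved. The methods with guarantees smooth the snapshots over a window and then apply spectral clustering (Pensky and Zhang, 2019; Keriven and Vaiter, 2022; Lin and Lei, 2024). If a fraction $\varepsilon$ of the nodes moves per step, their bounds scale as $\sqrt\varepsilon$. Keriven and Vaiter observe that this type of analysis is probably not sharp. Lin and Lei point out that the known rule for choosing the window is unavailable when the connectivity is not smooth in time.

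Our starting point is an idea of Mazzetto, Esfandiarpoor, Singirikonda, Upfal and Bach (2025), who track the accuracies of drifting weak labelers without ground truth. They compute agreement rates on nested windows, and they stop enlarging the window when two consecutive estimates differ by more than the statistical error. The drift itself is never estimated. A dynamic network has a similar structure: the edges of a node are weak votes on its label, their reliability drifts, and no label is ever revealed.

**Our Contributions.** Let $F(r)$ be the fraction of nodes that have held their current label for at most $r$ snapshots. Let $I_r(a,b;s)$ be the order-$s$ Chernoff–Hellinger divergence between communities $a$ and $b$, accumulated over the latest $r$ snapshots. We show that the problem is governed by

$$
\mathcal E=\min_{r:\,F(r)>0}\ \min_{a\ne b}\ \max_{0\le s\le1}\Big\{s\ln\frac1{F(r)}+I_r(a,b;s)\Big\}. \tag{1}
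$$

1. One algorithm attains the exponent $\mathcal E$ for all drift patterns simultaneously (Theorem 5.2).
2. The exponent is optimal for each profile $F$ separately (Theorem 6.1). Not knowing the drift therefore costs nothing to first order.
3. Exact recovery has a sharp threshold at $\mathcal E=\ln n$ (Corollary 6.2).

For steady switching and bounded degree, the error improves from $\varepsilon^{1/2}$ to $\varepsilon^{1-o(1)}$.

The main difficulty is that the unknown $F$ is an entire function, while a comparison of nested windows can tune only one parameter. We construct a one-parameter family of node-wise windows that contains a near-optimal member for every $F$. The agreement between consecutive members is enough to select among them.

## 2 Problem Statement

For labelings $z,z':[n]\to[K]$, let $\operatorname{dist}(z,z')$ be the fraction of nodes on which they differ. Let $\operatorname{err}(z,z')=\min_\sigma\operatorname{dist}(\sigma\circ z,z')$, where $\sigma$ ranges over the permutations of $[K]$.

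We observe undirected graphs $A_1,\dots,A_T$ on $[n]$. They are **indexed backward in time**, so $A_1$ is the current snapshot. Snapshot $u$ has an unknown labeling $z_u$ and an unknown symmetric $K\times K$ matrix $B_u$, where $K\ge2$. The goal is to estimate $z=z_1$. We write $\pi_c$ for the fraction of nodes with $z(i)=c$.

**Assumption 2.1.** The entries $A_u(i,j)$, for $i<j$ and $u\le T$, are independent Bernoulli variables with means $\frac dn B_u(z_u(i),z_u(j))$, where $1/\ln n\le d\le\ln^2n$.

**Assumption 2.2.** For a constant $\kappa\in(0,1)$, all entries of all $B_u$ lie in $[\kappa,1]$, all $\pi_c\ge\kappa$, and for all $r\le T$ and $a\ne b$,

$$
\frac1r\sum_{u\le r}\sum_c\pi_c\big(B_u(a,c)-B_u(b,c)\big)^2\ge\kappa .
$$

The last condition says that distinct communities differ on average over each window. It requires neither assortativity nor full rank. The upper limit on $d$ is harmless, because above it the current snapshot alone gives exact recovery. We set $d_0=\min\{d,1\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\kappa$; note that $K\le1/\kappa$.

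The *age* of node $i$ and the *drift profile* are

$$
g_i=\max\{r\le T: z_1(i)=\dots=z_r(i)\},\qquad F(r)=\frac{|\{i:g_i\le r\}|}{n}.
$$

The function $F$ is non-decreasing, with $F(0)=0$ and $F(T)=1$.

**Example.** Take two equal communities, with edge probability $4\ln n/n$ inside and $\ln n/n$ across. Suppose that the history is long and that $n^{0.1}$ nodes move per step. With the current snapshot alone, about $\sqrt n$ mistakes are unavoidable. If two or more snapshots are pooled with equal weights, a node that just moved has at least as much support for its old label as for its new one. Nevertheless, our algorithm makes no mistakes with high probability (Section 6).

**Sources of Drift.** Nodes may move steadily, in bursts, or repeatedly, and $B_u$ may jump at every step. Random memberships, such as Markov chains, are covered by conditioning on them.

## 3 Related Work

The closest results concern smoothed spectral clustering. For fixed $K$ and constant connectivity, Pensky and Zhang (2019) obtain error $O(\min\{1/d,\sqrt{\varepsilon/d}\})$ when $d\gtrsim\ln n$. They also allow smoothly varying connectivity, and they choose the window by the method of Lepski (1991). Keriven and Vaiter (2022) extend this rate to sparser graphs, with a window tuned to $\varepsilon$. Lin and Lei (2024) remove the smoothness requirement. For $d=O(1)$ they obtain order $\sqrt\varepsilon/d$ up to logarithms, and they support their tuning rule by simulations. Ghasemian et al. (2016) study when a dynamic network can be labeled better than chance, and Wang et al. (2026) study online estimation in autoregressive multilayer models. To our knowledge, the published literature contains no optimal exponent or exact recovery threshold for general drift.

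Sharp exponents are known for fixed labels, both for one graph (Yun and Proutiere, 2016; Gao et al., 2017; Liu et al., 2026) and for several layers (Paul and Chen, 2016). Exponents that combine a prior with a Chernoff term, as the term $r=1$ of (1) does, appear for two communities in Saad and Nosratinia (2018), where noisy labels are given as side information. They also appear in Chen et al. (2022), where each layer randomly perturbs one common labeling. These models have no window to choose.

Our selection rule is adapted from Mazzetto et al. (2025); see also Mazzetto and Upfal (2023) and Lepski (1991). Refining a rough labeling by node-wise likelihood tests is standard (Abbe and Sandon, 2015; Gao et al., 2017). Our rough labeling combines common-neighbor counts (Lei and Lin, 2023), Grothendieck's inequality (Guédon and Vershynin, 2016), and a clustering argument as in Lei and Rinaldo (2015). Sequential tests with closing boundaries go back to Schwarz (1962) and Lorden (1976). The lower bound uses the tilting argument of Shannon et al. (1967).

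## 4 Preliminary Results

For $s\in[0,1]$, let $\psi_s(x,y)=(1-s)x+sy-x^{1-s}y^s$, and define

$$
I_r(a,b;s)=d\sum_{u\le r}\sum_c\pi_c\,\psi_s\big(B_u(a,c),B_u(b,c)\big).
$$

This completes the definition (1). For $T=1$, the exponent $\mathcal E$ is the Chernoff–Hellinger divergence of Abbe and Sandon (2015).

On $[\kappa,1]^2$ we have $0\le\psi_s\le1$ and $\psi_{1/2}(x,y)\ge(x-y)^2/8$. Hence

$$
I_r(a,b;s)=I_r(b,a;1-s),\qquad 0\le I_r(a,b;s)\le rd,\qquad I_r(a,b;\tfrac12)\ge\kappa rd/8. \tag{2}
$$

For a small constant $\gamma>0$, let $r_\gamma=\min\{r:F(r)>\gamma\}$. All but $\gamma n$ nodes keep their label throughout snapshots $1,\dots,r_\gamma$. From (1) and (2),

$$
\kappa d/8\le\mathcal E\le\ln(1/\gamma)+r_\gamma d. \tag{3}
$$

Our algorithm reads only the latest $W=\min\{T,\lceil\ln^3n\rceil\}$ snapshots. It starts from a rough estimate, which we call the *pilot*.

**Proposition 4.1.** *Let Assumptions 2.1 and 2.2 hold, with $\gamma$ small enough and $n$ large enough. There is a randomized polynomial-time procedure that designates some pairs of nodes as test pairs and, without reading any entry on a test pair, outputs a labeling $\tilde z$ and matrices $\hat B_1,\dots,\hat B_W$ with entries in $[\kappa,1]$. If $r_\gamma dd_0\ge\gamma^{-5}$, then with probability at least $1-1/n$, after renaming the communities:*

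1. *every node belongs to at most $4\gamma n$ non-test pairs;*
2. *$\operatorname{dist}(\tilde z,z)=O(\gamma)$;*
3. *$\max_{a,b}|\hat B_u(a,b)-B_u(a,b)|=O(\gamma)$ for all $u\le\min\{r_\gamma,W\}$.*

When these properties hold, we say that the pilot *succeeds*. The procedure does not know $r_\gamma$, and its estimates for older snapshots may be wrong.

## 5 Algorithm

All proofs are in Appendix A. Let $\hat\pi$ be the community proportions of $\tilde z$. Let $\hat I_r$ be $I_r$ computed from $\hat B_u$ and $\hat\pi$. The evidence for label $b$ against label $a$ at node $i$, over the latest $r$ snapshots, is

$$
\Lambda_r(i;a,b)=\sum_{u\le r}\Bigg[\sum_{j:\{i,j\}\text{ test}}A_u(i,j)\ln\frac{\hat B_u(b,\tilde z(j))}{\hat B_u(a,\tilde z(j))}-d\sum_c\hat\pi_c\big(\hat B_u(b,c)-\hat B_u(a,c)\big)\Bigg].
$$

For an integer *level* $k$, define the thresholds

$$
h^k_r(a,b)=\min_{s\in\{1/n,\,2/n,\dots,1\}}\frac{k-\hat I_r(a,b;s)}{s},\qquad H^k(r)=\max_{a\ne b}h^k_r(a,b). \tag{4}
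$$

Label $a$ is *rejected* for node $i$ at window $r$ if $\Lambda_r(i;a,b)\ge h_r^k(a,b)$ for some $b\ne a$. We let $r$ grow from $1$ to $W$ and define $\hat z^k(i)$ as the label whose first rejection comes last. A label that is never rejected has rejection time $\infty$, and ties go to the smallest label. Thresholds increase with $k$, so the windows on which a label survives are nested.

The algorithm takes $K$, $d$ and $\kappa$ as input and has the following parameters:

- $\delta\in(0,1/10)$ controls the relative loss in the exponent.
- $\gamma$ is the accuracy of the pilot. It is a sufficiently small function of $\delta$ and $\kappa$.
- The levels run from $k_0=\lceil\kappa d/16+1/(\gamma d_0)\rceil$ to $m=k_0+\lceil2\ln n\rceil$.

None of these depends on the drift. For the analysis only, let $w_k=\min\{r_\gamma,\lceil16k/(\kappa d)\rceil\}$.

**Lemma 5.1.** *Condition on a successful pilot. For $k_0\le k\le m$ and $n$ large enough,*

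$$
\mathbb E\operatorname{dist}(\hat z^k,z)\le\underbrace{Kw_k\,e^{-(1-\delta)k}}_{\text{statistical error}}+\underbrace{\frac Kn\sum_{i=1}^n e^{H^k(\min\{g_i,w_k\})-(1-\delta)k}}_{\text{drift error}}.
$$

The first term accounts for rejections of the true label, and it decays exponentially in $k$. The second accounts for wrong labels that survive until the node's relevant data run out. It depends on the unknown ages, and a higher level makes such survival more likely.

The thresholds (4) are chosen so that, for every profile $F$, the two terms have essentially the same bound until $k$ approaches $\mathcal E$. Consecutive labelings therefore agree closely up to that level. We raise the level until they stop agreeing.

> **Algorithm 1: Non-Stationary Community Recovery**
>
> 1. Compute the pilot of Proposition 4.1.
> 2. Compute $\hat z^k$ for $k=k_0,\dots,m$.
> 3. Set $k\leftarrow k_0$.
> 4. **While** $k<m$ and $\operatorname{dist}(\hat z^k,\hat z^{k+1})\le2e^{-(1-3\delta)k}$, set $k\leftarrow k+1$.
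> 5. **Return** $\hat z=\hat z^k$.

**Theorem 5.2 (Main Result).** *For every $\kappa$ and $\delta\in(0,1/10)$, there are $\gamma>0$ and $n_0$ with the following property. Let Assumptions 2.1 and 2.2 hold, let $n\ge n_0$, and suppose that $\mathcal E\min\{d,1\}\ge2\gamma^{-5}$. Then, with probability at least $1-n^{-\delta/3}$, Algorithm 1 returns a labeling with*

$$
\operatorname{err}(\hat z,z)\le e^{-(1-5\delta)\mathcal E}.
$$

When $d$ is bounded below, the hypothesis only asks that $\mathcal E$ exceed a constant. When $d\to0$ and no node moves, it asks that $Td^2$ be large. Up to logarithms, this is the threshold below which Lei et al. (2024) give evidence that no efficient algorithm works.

**Computation and Memory.** The algorithm stores $O(\ln^3n)$ snapshots. The pilot solves one semidefinite program and searches over $n^K$ choices of cluster centers. The other steps take $n^2\operatorname{polylog}n$ operations. Since $\mathcal E$ depends on $d$ and $B_u$ only through their product, it is enough to know $d$ up to a constant factor.

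## 6 Optimality and Special Cases

Fix an instance with profile $F$ and current labeling $z$. Let $\mathcal Z$ be the set of label sequences whose profile is at most $F$ pointwise and whose current labeling $z'$ satisfies $\operatorname{dist}(z',z)\le\mathcal E^{-2}$. The matrices $B_u$ stay fixed.

As $\mathcal E\to\infty$, the community proportions in $\mathcal Z$ are $(1+o(1))\pi_c$. Every member of $\mathcal Z$ therefore has exponent at least $(1-o(1))\mathcal E$ and satisfies Assumption 2.2 with $\kappa/2$. So Theorem 5.2 gives the exponent $\mathcal E$ uniformly on $\mathcal Z$. The next result shows that an estimator designed for this class cannot do better.

**Theorem 6.1.** *Consider a sequence of instances satisfying Assumptions 2.1 and 2.2, with $\mathcal E\to\infty$ and $\mathcal E\le(1-\eta)\ln n$ for a fixed $\eta>0$. For every estimator $\hat z$, which may depend on $F$, $z$ and all $B_u$, there is a member of $\mathcal Z$ under which, with probability $1-o(1)$,*

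$$
\operatorname{err}(\hat z,z')\ge e^{-\mathcal E-O(\sqrt{\mathcal E})}.
$$

An error below $1/n$ is zero, so the two theorems give the threshold.

**Corollary 6.2 (Exact Recovery).** *Let $d\ln n\to\infty$ and fix $\eta>0$. If $\mathcal E\ge(1+\eta)\ln n$, then Algorithm 1 with $(1-5\delta)(1+\eta)>1$ recovers the current communities exactly with probability $1-o(1)$. If $\mathcal E\to\infty$ and $\mathcal E\le(1-\eta)\ln n$, then every estimator fails to do so with probability $1-o(1)$ on some member of $\mathcal Z$.*

### 6.1 Steady Switching

**Corollary 6.3.** *Let $d\ge1$ and $T\ge\ln^2n$. Suppose that at most $\varepsilon n$ nodes move per step, where $\varepsilon n\in\{1,\dots,n\}$, and that*

$$
\mathcal E_1=\min_{a\ne b}\max_{0\le s\le1}\{s\ln(1/\varepsilon)+I_1(a,b;s)\}\to\infty .
$$

*Then every such instance has $\mathcal E\ge(1-o(1))\mathcal E_1$. If $\mathcal E_1\le(1-\eta)\ln n$, no estimator attains an exponent larger than $(1+o(1))\mathcal E_1$ throughout this model.*

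Taking $s=1$ gives $\mathcal E_1\ge\ln(1/\varepsilon)$, which is the improvement from $\varepsilon^{1/2}$ to $\varepsilon^{1-o(1)}$. Now take two equal communities with edge probabilities $p\ln n/n$ and $p'\ln n/n$, and let $\varepsilon=n^{-\beta}$. The threshold for exact recovery becomes

$$
\max_{0\le s\le1}\Big\{\beta s+\tfrac12\big(p+p'-p^{1-s}p'^{\,s}-p^sp'^{\,1-s}\big)\Big\}=1.
$$

At $\beta=0$ this is the static threshold $(\sqrt p-\sqrt{p'})^2=2$. In the example of Section 2, we have $(p,p',\beta)=(4,1,0.9)$, and $s=3/4$ gives a value above $1.05$.

### 6.2 Recovery after a Shock

Let $d$, $\pi$ and $B_u=B$ be constant, and let $T\ge\ln^2n$. Suppose that $n^{1-\beta}$ nodes move at one time, with $0<\beta<1$, and that no other move occurs. By Corollary 6.2, exact recovery becomes possible again after

$$
(1+o(1))\ln n\cdot\max_{a\ne b}\ \min_{0<s<1}\frac{1-\beta s}{I_1(a,b;s)}
$$

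snapshots. Algorithm 1 approaches this delay as $\delta\to0$, without knowing the time or the size of the shock.

## 7 Conclusion

The exponent (1) determines the optimal error and the exact recovery threshold for the current communities under every drift profile. Comparing labelings from nested windows attains it without knowledge of the drift.

**Limitations and Future Work.** We assume a fixed number of communities, comparable edge probabilities, and conditionally independent snapshots. Some earlier spectral bounds also cover growing $K$, zero entries in the connectivity, and smaller degrees. Our results are sharp to first order in the exponent, and they leave open the boundary case $\mathcal E=(1+o(1))\ln n$.

## Appendix A: Deferred Proofs

The argument has four parts.

1. We construct the pilot from agreement counts (A.1).
2. We bound the statistical error and the drift error, and deduce Lemma 5.1 (A.2–A.3).
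3. We analyze the selection rule and prove Theorem 5.2 (A.4).
4. We prove the lower bound and Corollary 6.3 (A.5–A.6).

In A.1–A.4, we first take $\gamma$ small in terms of $\delta$ and $\kappa$, and then take $n$ large.

### A.1 The Pilot (Proposition 4.1)

**Construction.** Let $q=\lceil d\rceil$ and $w=\lceil\gamma^{-5}/(dd_0)\rceil$. Under the hypothesis, $w\le\min\{r_\gamma,W\}$. If $w>W$, the procedure may return anything.

Give each pair $\{i,j\}$ one independent random tag, shared by all snapshots. The tag is "calibration" with probability $\gamma$ and "test" with probability $1-3\gamma$. Each of the $2q$ remaining tags, $(i,l)$ and $(j,l)$ for $l\in[q]$, has probability $\gamma/q$. Let $P(j,l)$ be the set of nodes $i$ such that $\{i,j\}$ has tag $(j,l)$.

An *example* is a triple $e=(u,j,l)$ with $u\le w$. Its set of *voters* is $V_e=\{i\in P(j,l):A_u(i,j)=1\}$. The procedure has four steps.

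1. Form the agreement matrix $\hat C$, with zero diagonal and
$$
\hat C(i,i')=\lambda^{-1}\big|\{e:V_e=\{i,i'\}\}\big|,\qquad\lambda=\frac{\gamma^2d^2w}{qn}.
$$
2. Let $\bar C$ be the Frobenius projection of $\hat C$ onto $\mathcal C=\{X\succeq0:X_{ii}\le1\text{ for all }i\}$.
3. Choose as centers the $K$ rows of $\bar C$ that minimize the total squared distance from all rows to their nearest center. Let $\tilde z(i)$ be the index of the center nearest to row $i$.
4. Let $\hat B_u(a,b)$ be $n/d$ times the average of $A_u$ over the calibration pairs with $\tilde z$-labels $\{a,b\}$, clipped to $[\kappa,1]$. If there is no such pair, use $1$.

**Regularity of the tags.** Each count below is a sum of at most $n$ independent indicators, and there are polynomially many counts. By Hoeffding's inequality, with probability $1-o(1/n)$, each is within $2n^{2/3}$ of the stated value.

- The size of $P(j,l)$ is $\gamma n/q$.
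- For $i\ne i'$, $u\le w$ and $c\in[K]$, the number of $j\in z_u^{-1}(c)$ such that $i,i'\in P(j,l)$ for some $l$ is $\gamma^2|z_u^{-1}(c)|/q$.
- Each node has $\gamma\pi_cn$ calibration partners in $z^{-1}(c)$, and $3\gamma n$ non-test partners in total.

Fix such tags. Property 1 holds. Distinct examples read disjoint entries, so the sets $V_e$ are independent.

**The mean of $\hat C$.** Define

$$
\Gamma(a,b)=\frac1w\sum_{u\le w}\sum_c\pi_cB_u(a,c)B_u(b,c),\qquad C(i,i')=\Gamma(z(i),z(i')).
$$

The matrix $C$ is a Gram matrix with diagonal at most $1$, so $C\in\mathcal C$.

We have $\mathbb E|V_e|\le(d/n)(2\gamma n/q)\le2\gamma$. Hence, for distinct $i,i'\in P(j,l)$,

$$
\Pr(V_e=\{i,i'\})=(1-O(\gamma))\frac{d^2}{n^2}B_u(z_u(i),z_u(j))\,B_u(z_u(i'),z_u(j)).
$$

For $u\le w$, the proportion $|z_u^{-1}(c)|/n$ is within $\gamma$ of $\pi_c$. Summing over examples gives $\mathbb E\hat C(i,i')=C(i,i')+O(\gamma)$ whenever $i\ne i'$ and $g_i,g_{i'}\ge w$. The other $O(\gamma n^2)$ entries of $\mathbb E\hat C$ and $C$ are $O(1)$. Therefore

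$$
\sum_{i,i'}|\mathbb E\hat C(i,i')-C(i,i')|=O(\gamma n^2). \tag{5}
$$

**Concentration.** Fix $x,y\in\{\pm1\}^n$. The quantity $\lambda x^\top\hat Cy$ is a sum of independent terms, one per example, each bounded in absolute value by $2\cdot\mathbf 1\{|V_e|=2\}$. Their second moments sum to $O(\lambda n^2)$ by (5). Bernstein's inequality gives

$$
\Pr\big(|x^\top(\hat C-\mathbb E\hat C)y|>\gamma n^2\big)\le2e^{-\Omega(\gamma^2\lambda n^2)}.
$$

Since $d/q\ge d_0/2$, we have $\gamma^2\lambda n^2\ge n/(2\gamma)$. For small $\gamma$, a union bound over the $4^n$ pairs $(x,y)$ and (5) show that, with probability $1-o(1/n)$,

$$
\max_{x,y}x^\top(\hat C-C)y=O(\gamma n^2).
$$

Grothendieck's inequality states that $|\langle M,X\rangle|\le2\max_{x,y\in\{\pm1\}^n}x^\top My$ for every real matrix $M$ and every $X\in\mathcal C$. Since $\bar C$ is a projection onto a convex set that contains $C$,

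$$
\|\bar C-C\|_F^2\le\langle\hat C-C,\bar C-C\rangle=O(\gamma n^2).
$$

The bound on $\|\bar C-C\|_F^2$ persists if the projection is computed only to Frobenius accuracy $1$.

**Clustering.** Assumption 2.2 gives $\Gamma(a,a)+\Gamma(b,b)-2\Gamma(a,b)\ge\kappa$. So rows $a$ and $b$ of $\Gamma$ differ by at least $\kappa/2$ in column $a$ or column $b$. Rows of $C$ from different communities are thus at squared distance at least $\kappa^3n/4$.

One possible choice of centers takes, from each community, the row of $\bar C$ closest to its counterpart in $C$. This choice has cost at most $4\|\bar C-C\|_F^2$. The matrix $C'$ whose $i$-th row is the center assigned to $i$ therefore satisfies $\|C'-C\|_F\le3\|\bar C-C\|_F$.

Call $i$ *good* if $\|C'_i-C_i\|^2<\kappa^3n/16$. All but $O(\gamma n)$ nodes are good, so every community contains a good node. Good nodes from different communities cannot share a center. As there are only $K$ centers, all good nodes of one community have the same center. This proves property 2.

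**Connectivity.** Given the tags, the calibration entries are independent of $\tilde z$. Let $S$ be the set of nodes with $\tilde z(i)\ne z(i)$ or $g_i<r_\gamma$, so that $|S|=O(\gamma n)$. There are $\Omega(\gamma n^2)$ calibration pairs with $z$-labels $\{a,b\}$, and only $O(\gamma^2n^2)$ calibration pairs meet $S$.

Hence, for $u\le r_\gamma$, all but an $O(\gamma)$ fraction of the entries averaged in step 4 have mean $\frac dnB_u(a,b)$. The sum of the averaged entries has expectation $\Omega(\gamma nd)$. By Chernoff's bound, its relative deviation exceeds $\gamma$ with probability at most $2e^{-\Omega(\gamma^3nd)}$. A union bound over $u\le\min\{r_\gamma,W\}$ and $a,b$ proves property 3. ∎

### A.2 Upper Bounds to the Statistical Error and the Drift Error

Condition on the tags and on all non-test entries, and suppose that the pilot succeeds. The test entries remain independent with their original laws, and the thresholds are now fixed numbers.

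Let $k_0\le k\le m$. Since $k\ge\kappa d/16$,

$$
w_kd\le16k/\kappa+d\le32k/\kappa. \tag{6}
$$

Moreover $w_k\le W$, because $w_k\le T$ and $m/d=O(\gamma^{-1}\ln^2n)$.

**Proposition A.1.** *For $r\le w_k$, $s\in[0,1]$ and $a\ne b$, we have $|\hat I_r(a,b;s)-I_r(a,b;s)|\le\delta k/2$. If also $z(i)=a$ and $r\le g_i$, then*

$$
\ln\mathbb Ee^{s\Lambda_r(i;a,b)}\le-\hat I_r(a,b;s)+\delta k.
$$

*Proof.* The function $\psi_s$ is Lipschitz on $[\kappa,1]^2$, uniformly in $s$. Properties 2 and 3 of the pilot thus give $|\hat I_r-I_r|=O(\gamma rd)$.

A Bernoulli variable $A$ with mean $p$ satisfies $\ln\mathbb Ee^{tA}\le p(e^t-1)$. So the contribution of snapshot $u\le r$ to $\ln\mathbb Ee^{s\Lambda_r(i;a,b)}$ is at most

$$
\frac dn\sum_{j:\{i,j\}\text{ test}}B_u(a,z_u(j))\Bigg[\bigg(\frac{\hat B_u(b,\tilde z(j))}{\hat B_u(a,\tilde z(j))}\bigg)^s-1\Bigg]-sd\sum_c\hat\pi_c\big(\hat B_u(b,c)-\hat B_u(a,c)\big).
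$$

Every summand is $O(1)$. For all but $O(\gamma n)$ nodes $j$, the pair $\{i,j\}$ is a test pair and $z_u(j)=\tilde z(j)=z(j)$. Replacing $\hat B_u$ and $\hat\pi$ by $B_u$ and $\pi$, the display equals

$$
-d\sum_c\pi_c\psi_s\big(B_u(a,c),B_u(b,c)\big)+O(\gamma d).
$$

The sum over $u$ is $-I_r(a,b;s)+O(\gamma rd)$. By (6), each of the two $O(\gamma rd)$ terms is at most $\delta k/2$ when $\gamma$ is small. ∎

**Proposition A.2.** *Let $z(i)=a$, $b\ne a$, and $r\le\min\{g_i,w_k\}$. Then*

$$
\Pr\big(\Lambda_r(i;a,b)\ge h_r^k(a,b)\big)\le e^{-(1-\delta)k}, \tag{7}
$$

$$
\Pr\big(\Lambda_r(i;b,a)<h_r^k(b,a)\big)\le e^{h_r^k(b,a)-(1-\delta)k}. \tag{8}
$$

*Proof.* For (7), let $s$ attain the minimum that defines $h=h_r^k(a,b)$, so that $sh+\hat I_r(a,b;s)=k$. Markov's inequality and Proposition A.1 bound the probability by $e^{-sh-\hat I_r(a,b;s)+\delta k}=e^{-(1-\delta)k}$.

For (8), let $s$ attain the minimum that defines $h=h_r^k(b,a)$. By antisymmetry of $\Lambda_r$, the event is $\{\Lambda_r(i;a,b)>-h\}$. Apply Markov's inequality with exponent $1-s$. The logarithm of the probability is at most

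$$
(1-s)h-\hat I_r(a,b;1-s)+\delta k=h-\big(sh+\hat I_r(b,a;s)\big)+\delta k=h-(1-\delta)k.\qquad∎
$$

### A.3 Proof of Lemma 5.1

Let $\rho=\min\{g_i,w_k\}$. Suppose that $z(i)$ is not rejected at any window $r\le\rho$, and that every other label is rejected at window $\rho$. Then $\hat z^k(i)=z(i)$, whatever the older snapshots contain.

By (7), the first condition fails with probability at most $Kw_ke^{-(1-\delta)k}$. By (8), the second fails with probability at most $Ke^{H^k(\rho)-(1-\delta)k}$. Averaging over $i$ proves the lemma. ∎

### A.4 Dynamic Selection of the Windows (Theorem 5.2)

The hypothesis $\mathcal Ed_0\ge2\gamma^{-5}$ and (3) give $r_\gamma dd_0\ge\gamma^{-5}$. The pilot therefore succeeds with probability at least $1-1/n$, and we condition on it as in A.2.

Let $k^*=\min\{m,\lfloor(1-\delta)\mathcal E\rfloor\}$. By (3) and the hypothesis,

$$
k_0\le\mathcal E/2+\gamma^4\mathcal E/2+1\le(1-\delta)\mathcal E,
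$$

so $k_0\le k^*$. Write $L_k=\operatorname{dist}(\hat z^k,z)$.

**Proposition A.3.** *For $k_0\le k\le k^*$, we have $\mathbb EL_k\le e^{-(1-2\delta)k}$ and $\operatorname{Var}L_k\le\frac2n\mathbb EL_k$.*

*Proof.* We first bound the thresholds. Let $r\le w_k$ and $x\ge0$, and suppose that

$$
sx+I_r(a,b;s)\ge(1+\delta)k\quad\text{for some }s\in[0,1]. \tag{9}
$$

Round $s$ up to the grid in (4). This does not decrease $sx$, and it changes $I_r$ by $O(rd/n)\le\delta k/2$. By Proposition A.1, the rounded value satisfies $sx+\hat I_r(a,b;s)\ge k$. So (9) implies $h_r^k(a,b)\le x$.

Since $\mathcal E\ge(1+\delta)k$, definition (1) gives (9) with $x=\ln(1/F(r))$ for every pair $a\ne b$. Hence

$$
e^{H^k(r)}\le1/F(r)\qquad\text{for all }r\le w_k\text{ with }F(r)>0. \tag{10}
$$

We also have $e^{H^k(w_k)}\le1/\gamma$. If $w_k=r_\gamma$, this follows from (10). Otherwise $w_kd\ge16k/\kappa$, and (2) gives (9) with $x=0$ and $s=1/2$.

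For each $r<w_k$, at most $nF(r)$ nodes have age $r$. Therefore

$$
\frac1n\sum_ie^{H^k(\min\{g_i,w_k\})}\le w_k+1/\gamma,
$$

and Lemma 5.1 yields $\mathbb EL_k\le K(2w_k+1/\gamma)e^{-(1-\delta)k}$. Since $k\ge1/(\gamma d_0)$, inequality (6) shows that the prefactor is $O(k^2)$. It is at most $e^{\delta k}$ because $k\ge1/\gamma$ and $\gamma$ is small.

For the variance, let $f_i=\mathbf 1\{\hat z^k(i)\ne z(i)\}$. Write its orthogonal Hoeffding decomposition as $f_i=\sum_Jf_{i,J}$, where $J$ ranges over sets of test entries. The component $f_{i,J}$ vanishes unless every entry of $J$ is incident to $i$. For a nonempty $J$, at most two nodes have this property. Hence

$$
\operatorname{Var}\sum_if_i=\sum_{J\ne\emptyset}\mathbb E\Big(\sum_if_{i,J}\Big)^2\le2\sum_i\operatorname{Var}f_i\le2\sum_i\mathbb Ef_i.\qquad∎
$$

*Proof of Theorem 5.2.* Let $\theta_k=e^{-(1-3\delta)k}$. For $k_0\le k\le k^*$ we have $\theta_k\ge2\mathbb EL_k$. The inequalities of Markov and Chebyshev give

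$$
\Pr(L_k>\theta_k)\le\min\{e^{-\delta k},\,8e^k/n\}.
$$

Use the second bound for $k\le\frac12\ln n$ and the first for larger $k$. The sum over $k$ is $O(n^{-1/2}+\delta^{-1}n^{-\delta/2})$. Including the failure of the pilot, with probability at least $1-n^{-\delta/3}$ we have $L_k\le\theta_k$ for all $k_0\le k\le k^*$. Assume this event.

For $k<k^*$, we have $\operatorname{dist}(\hat z^k,\hat z^{k+1})\le\theta_k+\theta_{k+1}\le2\theta_k$. So the loop reaches level $k^*$. Each later step from $k$ to $k+1$ passed the test, and thus changed at most a fraction $2\theta_k$ of the labels. It follows that

$$
\operatorname{dist}(\hat z,z)\le\theta_{k^*}+2\sum_{k\ge k^*}\theta_k\le5\theta_{k^*}.
$$

If $k^*=m\ge2\ln n$, this is less than $1/n$ and the error is zero. Otherwise $k^*\ge(1-\delta)\mathcal E-1$, and

$$
5\theta_{k^*}\le5e\cdot e^{-(1-4\delta)\mathcal E}\le e^{-(1-5\delta)\mathcal E},
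$$

since $\delta\mathcal E\ge3$ when $\gamma$ is small. ∎

### A.5 The Lower Bound (Theorem 6.1)

Choose $r$ and $a\ne b$ that attain the minimum in (1), so that

$$
\mathcal E=\max_s\{s\ln(1/f)+I_r(b,a;s)\},\qquad f=F(r).
$$

By (2), $rd=O(\mathcal E)$.

**The prior.** Fix a set $U\subseteq z^{-1}(b)$ of $N=\lfloor n/\mathcal E^2\rfloor$ nodes. Each node of $U$ independently becomes a *mover* with probability $p=f/\mathcal E$. A mover has label $a$ in snapshots $1,\dots,r$ and label $b$ in all older ones. Every other node $i$ has label $z(i)$ throughout.

By Markov's inequality, there are at most $fn$ movers with probability $1-o(1)$. In that case the label sequence belongs to $\mathcal Z$. It therefore suffices to prove the claim under this prior.

**Removing the permutation.** We always have $\operatorname{dist}(z',z)\le\kappa/8$ for large $n$. If some renaming of $\hat z$ is within $\kappa/4$ of $z$, replace $\hat z$ by that renaming. It is within $3\kappa/8$ of $z'$. Every community of $z'$ has proportion at least $7\kappa/8$, so every other renaming is at distance at least $\kappa/2$ from $z'$.

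If there is no such renaming, then $\operatorname{err}(\hat z,z')\ge\kappa/8$, and we replace $\hat z$ by $z$. In both cases, the distance of the new estimator from $z'$ is at most the error of the old one. So it suffices to bound $\operatorname{dist}(\hat z,z')$ from below.

**Reduction to independent tests.** For $u\le r$ and $i,j\in U$, generate $A_u(i,j)$ as the product of two Bernoulli variables. The first, $Z_u(i,j)$, has mean $d/n$ and is independent of everything else. The second has mean equal to the appropriate entry of $B_u$.

Call $i\in U$ *free* if all its variables $Z_u(i,j)$ vanish. A node fails to be free with probability at most $rNd/n=O(1/\mathcal E)$. So at least $N/2$ nodes are free with probability $1-o(1)$. Reveal to the estimator all variables $Z_u(i,j)$ and the labels of the non-free nodes. Condition on this information, and suppose that at least $N/2$ nodes are free.

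The only observations whose law now depends on the label of a free node $i$ are $X_i=(A_u(i,j))_{u\le r,\,j\notin U}$. The pairs $(z'(i),X_i)$ are i.i.d. over free nodes and independent of all other observations. Let $P_a$ and $P_b$ be the two possible laws of $X_i$, and let

$$
R=\sum_X\min\{pP_a(X),(1-p)P_b(X)\}
$$

be the Bayes risk for one node.

Given all observations and the estimator's randomness, the labels of the free nodes are independent. The estimator errs at $i$ with probability at least the smaller posterior probability. This is a function of $X_i$ with mean $R$. The number $M$ of errors on free nodes therefore satisfies $\mathbb Ee^{-M}\le(1-R/2)^{N/2}\le e^{-NR/4}$, and hence

$$
\Pr(M\le NR/8)\le e^{-NR/8}. \tag{11}
$$

**The risk for one node.** Let $Y=\ln(fP_a/P_b)$. Since $p=f/\mathcal E$ and $1-p\ge1/\mathcal E$,

$$
R\ge\mathcal E^{-1}\,\mathbb E_{P_b}\min\{1,e^Y\}.
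$$

Let $\varphi(s)=\ln\mathbb E_{P_b}e^{sY}$ for $s\in[0,1]$. An entry with mean $\frac dnx$ under $P_b$ and $\frac dny$ under $P_a$ contributes $-\frac dn\psi_s(x,y)+O(d^2/n^2)$ to $\varphi(s)$. Therefore

$$
\varphi(s)=-s\ln(1/f)-I_r(b,a;s)+O\big(rd(\mathcal E^{-2}+d/n)\big)\ge-\mathcal E-o(1).
$$

Let $s$ minimize $\varphi$ on $[0,1]$. Define the law $Q=e^{sY-\varphi(s)}P_b$, and let $\mu=\mathbb E_QY=\varphi'(s)$. Then $\mu=0$ if $0<s<1$, $\mu\ge0$ if $s=0$, and $\mu\le0$ if $s=1$. In all three cases, $\min\{-sY,(1-s)Y\}\ge-|Y-\mu|$. By Jensen's inequality,

$$
\mathbb E_{P_b}\min\{1,e^Y\}=e^{\varphi(s)}\,\mathbb E_Qe^{\min\{-sY,(1-s)Y\}}\ge e^{\varphi(s)-\sqrt{\operatorname{Var}_QY}}.
$$

Under $Q$, the entries are independent Bernoulli variables with means at most $d/n$. The variable $Y$ is an affine function of them with slopes $O(1)$. So $\operatorname{Var}_QY=O(rd)=O(\mathcal E)$, and

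$$
R\ge e^{-\mathcal E-O(\sqrt{\mathcal E})}.
$$

Since $\mathcal E\le(1-\eta)\ln n$, we have $NR\to\infty$. By (11), with probability $1-o(1)$ the error is at least $NR/(8n)\ge e^{-\mathcal E-O(\sqrt{\mathcal E})}$. ∎

### A.6 Proof of Corollary 6.3

Consider the term of (1) indexed by $r$. If $rd\ge8\mathcal E_1/\kappa$, it is at least $\mathcal E_1$ by (2).

Otherwise $r<8\mathcal E_1/(\kappa d)$. Since $\mathcal E_1\le\ln n+d$, this implies $r<T$ for large $n$, and so $F(r)\le\varepsilon r$. Using $I_r\ge I_1$, the term is at least

$$
\mathcal E_1-\ln r\ge\mathcal E_1-\ln(8\mathcal E_1/\kappa).
$$

This proves the first claim.

For the second, take an instance in which exactly $\varepsilon n$ nodes move at the latest step and no node moved earlier. It has $F(1)=\varepsilon$, so $\mathcal E\le\mathcal E_1$, and $\mathcal E\to\infty$ by the first claim. In every member of its class $\mathcal Z$, at most $\varepsilon n$ nodes ever move. Thus $\mathcal Z$ lies within the model, and Theorem 6.1 applies. ∎
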